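\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\bb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf The exact value of knowing the factors in large dimensional matrix time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how much information is lost when the factors of a matrix time series are latent rather than known. We study the Gaussian matrix factor model with a regression term and known noise covariance. There are $T$ observations of size $p\times q$, with $p+q=O(T)$, and the latent factors have any diverging strength $\theta$. The Le Cam distance to the model in which all factors are observed is $2\Phi(\tau/\sqrt8)-1+o(1)$, for an explicit $\tau\asymp\sqrt{p+q}/\theta$. If the data must stay unchanged and only the factors may be filled in, the smallest total variation error is $2\Phi(\sigma/2)-1+o(1)$, for an explicit $\sigma^2\asymp(p+q)/\theta$. Thus latent factors are as good as known ones in every bounded decision problem exactly when $\theta\gg\sqrt{p+q}$. Estimated factors can be attached to the data and treated as observed exactly when $\theta\gg p+q$. The second property holds for strong matrix factors and fails for strong vector factors.
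\end{abstract}

\section{Introduction}
\noindent{}Returns, trade flows and macroeconomic indicators are often recorded as a matrix at each date. \citet{wang} described such data by a few latent factors with separate row and column loadings, and \citet{yu} and \citet{chen} developed estimation and inference for this structure. In finance, some factors are observed directly. Extending the vector model of \citet{chang}, \citet{hui} combined the two kinds of factors in the model
\begin{equation}\label{model}
Y_t=AX_t+RF_tC'+E_t,\qquad t=1,\dots,T,
\end{equation}
where $Y_t$ is $p\times q$, the $m\times q$ factor $X_t$ is known, and the $k\times r$ factor $F_t$ is latent. They argue that known factors carry valuable information, and they point out that no accepted observed counterpart of the two-way factor $F_t$ exists. This raises two questions. How much would be gained if $F_t$ were known? Can a substitute be built from the data and then used as though it had been observed?

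Existing answers concern particular procedures. \citet{bai} and \citet{baing06} gave conditions under which estimating the factors does not change the limit law of a loading or of a regression coefficient. \citet{baing23} and \citet{fan} treated weak factors, the latter down to logarithmic strength. \citet{hou} studied factor-augmented regression with weak matrix factors. These results leave open what happens for other procedures, such as those that involve all loadings at once.

We answer both questions for all procedures simultaneously, using the comparison of experiments of \citet{lecam64}. In the Gaussian version of \eqref{model} we find both answers exactly, including the constants, with matching upper and lower bounds. The number of series $pq$ may be of order $T^2$, and the factor dynamics are unknown. When $p+q$ is comparable to $T$, the first answer differs from what a comparison of Fisher information would predict. To our knowledge neither formula was available even for vector factor models.

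The closest earlier construction is that of \citet{cai}, who reduce principal component analysis to regression by adding and subtracting Gaussian noise. We use their splitting device and their conditioning idea. Their reduction gives up a constant fraction of the signal, whereas here the lost fraction must be correct to within $o(1/\theta)$. \citet{bresler} relate the spiked covariance and spiked Wigner models in total variation; neither of those has observed factors. Rescaling a sufficient statistic to imitate a more informative sample is the sample amplification of \citet{ax20,ax22}. They also show that amplification is harder when the original data must be kept, a distinction that goes back to \citet{lecam74}. Our lower bounds use the orthogonality idea of \citet{hausman} and the missing information identity of \citet{louis}.

Section 2 formulates the two questions, and Section 3 introduces the estimators. Section 4 states the theorems, Section 5 evaluates them in examples, and Section 6 concludes. The proofs are in the Appendix.

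\section{Model}
\noindent{}Model \eqref{model} does not change if $(R,F_t,C)$ is replaced by $(RU_1^{-1},U_1F_tU_2',CU_2^{-1})$. The most that could be recovered of the factor path $F=(F_t)_{t\le T}$ is therefore its class
\[
[F]=\{(U_1F_tU_2')_{t\le T}:\ U_1,U_2\text{ invertible}\}.
\]
We say that the factors are \emph{known} if $(Y,[F])$ is observed, and \emph{latent} if only $Y$ is observed. In both cases $X$ is given. Unless stated otherwise we normalize $R'R=I_k$ and $C'C=I_r$, so that $F_t$ carries the scale.

A \emph{reconstruction} is a randomized map from $Y$ to a pair $(\wt Y,[\wt F])$. Its \emph{error} at a parameter value is the total variation distance between the laws of $(\wt Y,[\wt F])$ and $(Y,[F])$. Any rule designed for known factors can be run on a reconstruction, and for a loss in $[0,1]$ its risk changes by at most the error. The minimax error is the Le Cam distance between the two experiments. An \emph{imputation} is a reconstruction with $\wt Y=Y$. It describes the usual practice of keeping the data and attaching estimated factors.

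For a sequence of matrices such as $F$, we write $\bb F$ for the matrix with columns $\vect(F_t)$, and $\bb f=\vect(\bb F)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the operator norm. The standard normal distribution function is $\Phi$. Put
\[
\kappa=kr,\qquad n_1=p-k,\qquad n_2=q-r,\qquad d=n_1+n_2,\qquad Q=C\otimes R .
\]
For a symmetric $\kappa\times\kappa$ matrix $M$, define $M_{(1)}$ and $M_{(2)}$ by linearity from
\[
\{\vect(D)\vect(D)'\}_{(1)}=DD',\qquad \{\vect(D)\vect(D)'\}_{(2)}=D'D,\qquad D\in\mathbb R^{k\times r}.
\]
In particular $(I_\kappa)_{(1)}=rI_k$ and $(I_\kappa)_{(2)}=kI_r$. Let $\Sigma=\Cov(\bb f)$, with $\kappa\times\kappa$ blocks $\Sigma_{tu}$, and let $\Theta=\Sigma_{tt}$ and $\Theta_i=\Theta_{(i)}$.

\medskip\noindent{\bf Remark 1:\ } The vector factor model is the case $q=r=1$, $m=0$. Whenever $n_i=0$, the terms with index $i$ are omitted from sums.

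\section{Estimation}\label{est}
\noindent{}In this section $m=0$ and the noise is standard Gaussian. Appendix \ref{regr} reduces \eqref{model} to this case. The letter $\xi$ denotes a fresh standard Gaussian array at each use.

For $0<\epsilon<1$, split the data into
\begin{equation}\label{split}
Y^{(0)}=\sqrt\epsilon\,Y+\sqrt{1-\epsilon}\,\xi,\qquad Y^{(1)}=\sqrt{1-\epsilon}\,Y-\sqrt\epsilon\,\xi,
\end{equation}
with the same $\xi$ in both. The pieces follow the model with factors $\sqrt\epsilon F$ and $\sqrt{1-\epsilon}F$, and have independent standard noises. One piece supplies a \emph{pilot} $(\wh R,\wh C)$, namely the semi-orthogonal loadings of the least squares fit of the model.

Now let $Y$ denote data whose noise is independent of the pilot. Rotate the rows and columns so that $\wh R=(I_k,0)'$ and $\wh C=(I_r,0)'$. Put $J_1=\wh R'R$, $J_2=\wh C'C$, $J=J_2\otimes J_1$, and
\[
RJ_1^{-1}=\binom{I_k}{\Gamma_1},\qquad CJ_2^{-1}=\binom{I_r}{\Gamma_2},\qquad F_t^\circ=J_1F_tJ_2'.
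\]
The data then have the block form
\begin{equation}\label{blocks}
Y_t=\begin{pmatrix}G_t&Y_{12,t}\\ Y_{21,t}&Y_{22,t}\end{pmatrix}
=\begin{pmatrix}F_t^\circ&F_t^\circ\Gamma_2'\\ \Gamma_1F_t^\circ&\Gamma_1F_t^\circ\Gamma_2'\end{pmatrix}
+\begin{pmatrix}\eta_t&E_{12,t}\\ E_{21,t}&E_{22,t}\end{pmatrix}.
\end{equation}
The corner $G$ is a noisy copy of the factor, and it is independent of the noise in the other blocks.

For an orthogonal projection $P$ on $\mathbb R^T$, to \emph{refresh} a block $\bb Y$ with $P$ means to replace it by $\bb YP+\bs\xi(I-P)$. This multiplies its mean by $P$ and keeps its noise standard. Define the shrunken factor
\begin{equation}\label{shrink}
\bb F^\dagger=\{I-n_0(\bb G\bb G')^{-1}\}\bb G,\qquad n_0=T-2\kappa-1 .
\end{equation}
Let $Y^\dagger$ have corner $F^\dagger+\xi$, and let its other blocks be those of $Y$ refreshed with the projection on the row space of $\bb G$.

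For a sequence $H$ of $k\times r$ regressors, put $M_i=(\bb H\bb H')_{(i)}$ and
\begin{equation}\label{ols}
\wh\Gamma_1=\sum_tY_{21,t}H_t'M_1^{-1},\qquad \wh\Gamma_2=\sum_tY_{12,t}'H_tM_2^{-1}.
\end{equation}

Finally, suppose that $f_t=\vect(F_t)$ is a stationary Gaussian VAR(1), and let $\Sigma^{(2)}$ be the covariance of $(f_t',f_{t+1}')'$. The Markov property gives
\begin{equation}\label{markov}
\bb f'\Sigma^{-1}\bb f=\sum_{t=1}^{T-1}\binom{f_t}{f_{t+1}}'(\Sigma^{(2)})^{-1}\binom{f_t}{f_{t+1}}-\sum_{t=2}^{T-1}f_t'\Theta^{-1}f_t .
\end{equation}
From a copy of $F$ with noise variance $\nu$, we estimate $\Sigma^{(2)}$ by the sample second moment minus $\nu I$, and $\Theta$ by its leading block. Substitution in \eqref{markov} gives an estimate $\Omega$ of $\Sigma^{-1}$. Appendices \ref{up1} and \ref{up2} assemble the optimal procedures from these parts.

\section{Theoretical Properties}
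\noindent{}The integers $k,r,m$ and a constant $K>1$ are fixed and known. All other quantities may vary as $T\to\infty$.

\medskip\noindent{\bf Condition 1.} The entries of $E_1,\dots,E_T$ are independent $N(0,1)$ and independent of $F$.

\medskip\noindent{\bf Condition 2.} The process $\vect(F_t)$ is a centered stationary Gaussian VAR(1) with unknown parameters. The eigenvalues of $\Sigma$ lie in $[\theta/K,K\theta]$.

\medskip\noindent{\bf Condition 3.} $\theta\to\infty$ and $1\le d\le KT$.

\medskip\noindent{\bf Condition 4.} Either $m=0$, or $X$ is nonrandom, $mq\le T/2$, and
\[
\rho=\Big\|\sum_tX_t'\Big(\sum_uX_uX_u'\Big)^{-1}X_t\Big\|_2\to0 .
\]

A known separable noise covariance reduces to Condition 1 by whitening. In terms of the strength indices of \citet{wang} and \citet{hui}, $\theta\asymp p^{1-\delta_1}q^{1-\delta_2}$. Condition 4 says that the known factors are not concentrated on one combination of columns, and for $m\ge1$ it forces $q\to\infty$. A random $X$ that is independent of $(F,E)$ is handled by conditioning.

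For positive semidefinite $B_1\in\mathbb R^{k\times k}$ and $B_2\in\mathbb R^{r\times r}$, with $B_i=0$ if $n_i=0$, put
\[
\Lambda=I_r\otimes B_1+B_2\otimes I_k,\quad
\mathcal V(\Lambda)=\frac1{T^2}\sum_{t,u}\Sigma_{tu}\Lambda\Sigma_{ut},\quad
\mathcal Q(B)=\sum_{i}\frac{\tr\{(B_i\Theta_i)^2\}}{n_i}+\tr\{\Lambda\mathcal V(\Lambda)\}.
\]
The two constants of the paper are given by
\begin{equation}\label{tau}
\tau^2=\max_{B_1,B_2\succeq0}\{2\tr\Lambda-\mathcal Q(B)\},\qquad
\sigma^2=n_1r\tr(\Theta_1^{-1})+n_2k\tr(\Theta_2^{-1}).
\end{equation}
They satisfy $\tau\asymp\sqrt d/\theta$ (Lemma \ref{kkt}) and $\sigma^2\asymp d/\theta$.

\begin{theorem}\label{T1}
Assume Conditions 1--4.

(i) There are reconstructions, depending only on the dimensions, $X$, $\theta$ and $K$, whose error is at most
\[
2\Phi(\tau/\sqrt8)-1+o(1),
\]
uniformly over $A$, $R$, $C$ and the law of $F$.

(ii) Fix a sequence of laws of $F$, and take any reconstructions, which may depend on these laws. Then there are loadings with $R'R\to I_k$ and $C'C\to I_r$ at which, with $A=0$, the error is at least $2\Phi(\tau/\sqrt8)-1-o(1)$.
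\end{theorem}

Normalizing the loadings in (ii) changes $\tau$ and $\sigma$ by a factor $1+o(1)$. So the formula is the Le Cam distance locally around each factor law, and one procedure attains it everywhere.

\begin{theorem}\label{T2}
Under Conditions 1--4, both parts of Theorem \ref{T1} hold for imputations, with $2\Phi(\tau/\sqrt8)-1$ replaced by
\[
2\Phi(\sigma/2)-1 .
\]
\end{theorem}

The two theorems give two different thresholds.

\begin{corollary}
Consider all parameter values allowed by Conditions 1--4. The Le Cam distance between latent and known factors tends to $0$ if and only if $\theta/\sqrt{p+q}\to\infty$. The minimax imputation error tends to $0$ if and only if $\theta/(p+q)\to\infty$. Each tends to $1$ if and only if the corresponding ratio tends to $0$.
\end{corollary}

The lower bounds in the corollary follow by taking $\Sigma=\theta I$ in part (ii). Below the first threshold, the known-factor experiment cannot be imitated at full strength. The next result shows that it can still be imitated with a weaker factor.

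\begin{theorem}\label{T3}
Assume Condition 1, $m=0$ and $T\ge2\kappa+2$. Fix any factor path and any pilot. Let $\psi<\pi/2$ be the largest principal angle between the column spaces of $C\otimes R$ and $\wh C\otimes\wh R$. Then the law of $(Y^\dagger,F^\dagger)$ is within total variation distance $\kappa\tan\psi$ of the law of
\[
\Big(\big(RJ_1^{-1}F_t^\dagger(CJ_2^{-1})'+\xi_t\big)_{t\le T},\ F^\dagger\Big),
\]
where $\xi$ is independent of $F^\dagger$.
\end{theorem}

Thus any consistent pilot produces a bilinear regression with an observed matrix factor and the original loading spaces. The bound needs no condition on the dimensions, the strength or the dynamics.

\section{Examples}
\noindent{\bf Long series.} If $p+q=o(T)$, the last term of $\mathcal Q$ is negligible, and
\[
\tau^2\sim n_1r^2\tr(\Theta_1^{-2})+n_2k^2\tr(\Theta_2^{-2}).
\]
List the eigenvalues of $r\Theta_1^{-1}$ each $n_1$ times, and those of $k\Theta_2^{-1}$ each $n_2$ times. To first order these are the fractions of information on the loadings that are missing because $F$ is latent. Their sum is $\sigma^2$, and their sum of squares is asymptotic to $\tau^2$.

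\medskip\noindent{\bf Dimensions comparable to $T$.} For one AR(1) factor with variance $\theta$ and fixed coefficient $\phi$,
\[
\frac1{\tau^2}\sim\theta^2\Big(\frac1{p+q-2}+\frac{1+\phi^2}{1-\phi^2}\cdot\frac1T\Big).
\]
For a vector model with serially independent factors, $\tau^2=\{n_1T/(n_1+T)\}\tr(\Theta^{-2})$. In both cases $\tau$ is smaller than the long-series formula. The realized strength of the factor fluctuates from sample to sample, and the optimal reconstruction hides part of the missing information in that fluctuation.

\medskip\noindent{\bf Weak and strong factors.} Let $p\asymp q$. Latent and known factors are equivalent exactly when $\delta_1+\delta_2<3/2$, and the imputation error vanishes exactly when $\delta_1+\delta_2<1$. In the vector model, equivalence holds exactly when $\delta_1<1/2$, and the imputation error does not vanish even for $\delta_1=0$.

For instance, let one factor explain a quarter of the variance of every series. This is about the share that \citet{hui} report for their known factors. In a vector model $\sigma^2\to3$, so the best imputation has limiting error $2\Phi(\sqrt3/2)-1\approx0.61$. In a matrix model $\sigma^2\sim3(1/p+1/q)$, and the error vanishes as $p,q\to\infty$.

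\section{Conclusion}
\noindent{}We have computed the information lost by not observing a matrix factor, and the error incurred by imputing it. The two losses vanish at the different strengths $\sqrt{p+q}$ and $p+q$. The lower bounds apply to every larger model that contains ours. The upper bounds use Gaussianity, a known noise covariance and known ranks, which is more than \citet{hui} assume for their convergence rates. We have not determined the constants without these assumptions, or when $p+q\gg T$.

\appendix
\section{Proofs}
\noindent{}Put $s=\sqrt{T\theta}$. The singular values of $\bb F$ are of order $s$ with probability tending to one, and $\sqrt d/s=O(\theta^{-1/2})$. The total variation distance between $N(a,I)$ and $N(b,I)$ is
\begin{equation}\label{shift}
2\Phi(\|a-b\|/2)-1\le\|a-b\|/\sqrt{2\pi}.
\end{equation}
So the conditional mean of a Gaussian array may be changed by $o_p(1)$ at a cost $o(1)$ in total variation. By Pinsker's inequality, the same holds for an $o_p(1)$ change, in Frobenius norm, of a covariance close to $I$.

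We argue along subsequences on which bounded deterministic quantities converge. The sequence of parameters is arbitrary, so the bounds are uniform. The upper bounds are proved for fixed $\epsilon\le1/4$, with an excess that vanishes as $\epsilon\to0$; one then lets $\epsilon\to0$ slowly. When a step is undefined, the output is arbitrary.

\subsection{Proof of Theorem \ref{T3} and two lemmas}
\begin{proof}[Proof of Theorem \ref{T3}]
Let $P$ project on the row space of $\bb G$. Let $\Gamma$ consist of the rows of $QJ^{-1}$ outside the corner, so that $\|\Gamma\|_2=\tan\psi$. Given $G$, the array $Y^\dagger$ is Gaussian with identity covariance. Its mean differs from the stated one by $\Gamma(\bb F^\circ P-\bb F^\dagger)$. Since $\bb GP=\bb G$,
\[
\bb F^\dagger-\bb F^\circ P=(\bs\eta\bb G'-n_0I)(\bb G\bb G')^{-1}\bb G .
\]
Let $P_0$ be a fixed projection of rank $\kappa$ with $\bb F^\circ P_0=\bb F^\circ$, and let $\Xi=\bs\eta(I-P_0)\bs\eta'$. Then $\bs\eta\bb G'=\bs\eta P_0\bb G'+\Xi$ and $\bb G\bb G'\succeq\Xi$. Hence
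\begin{equation}\label{dag}
\|\bb F^\dagger-\bb F^\circ P\|\le\|\bs\eta P_0\|+\|(\Xi-n_0I)\Xi^{-1/2}\| .
\end{equation}
The matrix $\Xi$ is Wishart with $T-\kappa$ degrees of freedom, so $\E\Xi^{-1}=I/n_0$. The two terms on the right therefore have second moments $\kappa^2$ and $\kappa(\kappa+1)$. Now use \eqref{shift} and $1+\sqrt2<\sqrt{2\pi}$.
\end{proof}

\begin{lemma}\label{basic}
Under Conditions 1--3 with $m=0$, the following hold, also for the pieces of \eqref{split}.

(a) For fixed $j$, $\sup\{\|\bb E'\vect(D)\|:\operatorname{rank}D\le j,\ \|D\|\le1\}=O_p(\sqrt T)$.

(b) The least squares pilot has $\psi=O_p(\theta^{-1/2})$. In particular $\Gamma_i=o_p(1)$.

(c) With such a pilot from another piece and $H=F^\dagger$, the estimates \eqref{ols} satisfy
\[
\wh\Gamma_i=\Gamma_i+x_i+o_p(1/s),\qquad x_1=\sum_tE_{21,t}H_t'M_1^{-1},\quad x_2=\sum_tE_{12,t}'H_tM_2^{-1}.
\]
Given $F$, $G$ and the pilot, the rows of $x_i$ are independent $N(0,M_i^{-1})$.

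(d) For bounded $\nu$, the estimate of $\Sigma^{(2)}$ has error $O_p(\theta/\sqrt T)$. An error $O(h\theta)$ with $h\to0$ gives $\|\Omega-\Sigma^{-1}\|_2=O(h/\theta)$.
\end{lemma}
\begin{proof}
A union bound over nets of three unit spheres gives $\sup\sum_tc_t\,a'E_tb=O_p(\sqrt{p+q+T})$ over unit vectors $a,b,c$. The singular value decomposition of $D$ then gives (a).

Let $\wh{\bb L}$ be the least squares fit of $\bb L=Q\bb F$. Then $\|\wh{\bb L}-\bb L\|^2\le2\langle\bb E,\wh{\bb L}-\bb L\rangle$. The columns of $\wh{\bb L}-\bb L$ lie in a space of dimension at most $2\kappa$ consisting of matrices of rank at most $2k$. By (a), $\|\wh{\bb L}-\bb L\|=O_p(\sqrt T)$, and so $\sin\psi=O_p(\sqrt T/s)$.

By \eqref{dag} and $\bb F^\dagger P=\bb F^\dagger$, we have $\bb F^\circ\bb F^{\dagger\prime}=\bb F^\dagger\bb F^{\dagger\prime}+O_p(s)$. This and $\Gamma_i=o_p(1)$ give (c). Part (d) follows from the variance formula for Gaussian quadratic forms and from \eqref{markov}.
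\end{proof}

\begin{lemma}\label{kkt}
We have $\tau^2\asymp d/\theta^2$. The maximizer in \eqref{tau} satisfies
\[
\tr\Lambda=\mathcal Q(B)=\tau^2,\qquad \|B_i\|=O(n_i/\theta^2),\qquad \{I-\mathcal V(\Lambda)\}_{(i)}\preceq\Theta_iB_i\Theta_i/n_i .
\]
\end{lemma}
\begin{proof}
The map $\mathcal V$ preserves positive semidefiniteness and has norm $O(\theta^2/T)$. As $d\le KT$, this gives $\mathcal Q(B)\asymp\theta^2\sum_i\|B_i\|^2/n_i$ and the order of $\tau$. The gradient of the objective in $B_i$ is $2\{I-\mathcal V(\Lambda)\}_{(i)}-2\Theta_iB_i\Theta_i/n_i$. At the maximum it is negative semidefinite and orthogonal to $B_i$. Orthogonality gives $\tr\{(B_i\Theta_i)^2\}/n_i\le\kappa\tr B_i$, which bounds $B_i$. Summing the orthogonality relations gives $\tr\Lambda=\mathcal Q(B)$.
\end{proof}

\subsection{Removing the regression term}\label{regr}
\noindent{}The lower bounds have $A=0$, so only the upper bounds are at issue. Normalize $\sum_tX_tX_t'=I_m$. Then $\sum_t\|X_tc\|^2\le\rho$ for unit vectors $c$. Let $\Pi$ be the orthogonal projection on the space of arrays $AX=(AX_t)_{t\le T}$. Put $\beta=\sum_tRF_tC'X_t'$ and $e=\sum_tE_tX_t'$. The residual $W=(I-\Pi)Y$ is
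\[
W_t=RF_tC'+E_t-(\beta+e)X_t .
\]
We first estimate $\beta$ from $W$ with error $o_p(1)$.

Project every series of $W$ off the span in $\mathbb R^T$ of the $mq$ series in $X$. What remains is a pure factor model with at least $T/2$ observations and factor singular values of order $s$. Let $P_1,P_2$ project on its least squares loading spaces. Make the fit equivariant in law by rotating rows and columns at random beforehand and undoing the rotations afterwards. As in Lemma \ref{basic}(b), the $P_i$ have error $O_p(\theta^{-1/2})$. They are independent of the noise in the removed span. Put
\[
\Xi=\sum_tX_tP_2X_t',\qquad \wh\beta=\wh\beta(W)=\sum_tP_1W_tP_2X_t'\,(I-\Xi)^{-1}.
\]
Then $\tr\Xi\le r\rho$, and
\[
(\wh\beta-\beta)(I-\Xi)=(P_1-I)\beta(I-\Xi)+P_1R\sum_tF_tC'(P_2-I)X_t'+\sum_tP_1E_tP_2X_t'-P_1e\,\Xi .
\]
The last two terms are $O_p(\sqrt\rho)$ by independence.

For the first two, let $y=\sum_tF_{t,ij}X_{t,l\cdot}'\in\mathbb R^q$ for any fixed $i,j,l$. Condition 2 gives $\|y\|=O_p(\sqrt\theta)$ and $\|C'y\|=O_p(\sqrt{\theta\rho})$. So $\beta=O_p(\sqrt{\theta\rho})$ and $(P_1-I)\beta=O_p(\sqrt\rho)$. The part of $(P_2-I)C$ in the span of $C$ also contributes $O_p(\sqrt\rho)$. The orthogonal part has norm $O_p(\theta^{-1/2})$, and given $F$ its law is invariant under rotations that fix $C$. Its inner product with $y$ is thus $O_p(q^{-1/2})$. Hence $\wh\beta-\beta=o_p(1)$.

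Now set $Y^\circ=W+\wh\beta X+\Pi\xi$ and $A^\circ=\sum_tY_tX_t'-\wh\beta$. Given $(F,W)$, the pair $(\Pi Y^\circ,A^\circ)$ has standard Gaussian noise, and its mean is within $o_p(1)$ of $(\beta X,A)$. So, up to $o(1)$ in total variation, $(Y^\circ,F)$ follows the model with $m=0$, and $A^\circ$ is independent of it. Moreover
\[
Y=(I-\Pi)Y^\circ+\{A^\circ+\wh\beta((I-\Pi)Y^\circ)\}X .
\]
Apply a reconstruction for $m=0$ to $Y^\circ$, and substitute its output for $Y^\circ$ in this formula. The error grows by $o(1)$, and an imputation remains an imputation. From now on $m=0$.

\subsection{Proof of Theorem \ref{T1}(i)}\label{up1}
\noindent{}We may assume $\tau=O(1)$, that is, $d=O(\theta^2)$. Split the data as in \eqref{split}. Discarding $Y^{(0)}$ after computing a pilot would lose too much information. The first step makes it possible to use that piece again.

\medskip\noindent{\bf Step 1: a noisy copy of $F$ that does not depend on the pilot.} Split $Y^{(0)}$ into two halves. Compute the pilot from the first. From the second, compute the estimates in Lemma \ref{basic}(c) and
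\[
N_i=(I+\wh\Gamma_i'\wh\Gamma_i-n_iM_i^{-1})^{1/2}.
\]
We have $\Gamma_i'x_i=o_p(1/s)$ and $x_i'x_i-n_iM_i^{-1}=O_p(\sqrt d/s^2)=o_p(1/s)$. Also $I+\Gamma_i'\Gamma_i=(J_iJ_i')^{-1}$. It follows that $N_iJ_i=O_i+o_p(1/s)$ for orthogonal matrices $O_i$.

Rotate the bases $\wh R$ and $\wh C$ uniformly at random within their spans, and conjugate $N_i$ accordingly. This makes $(O_1,O_2)$ uniform and independent of $F$ and of all the noises. Condition on it and absorb it into $(R,F,C)$, which changes neither $[F]$ nor $\tau$. With $N=N_2\otimes N_1$ we now have
\begin{equation}\label{NJ}
NJ=I+o_p(1/s),\qquad N=I+o_p(1).
\end{equation}

Let $G$ be the corner of $Y^{(1)}$, and let $\nu=(1-2\epsilon)^{-1}$. To each column of $(1-\epsilon)^{-1/2}N\bb G$, add independent Gaussian noise with covariance $\nu I-N^2/(1-\epsilon)$. Call the result $\bb Z$. Since $\|(NJ-I)\bb F\|=o_p(1)$, we may assume at cost $o(1)$ that
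\[
\bb z=\bb f+\sqrt\nu\,\bs\xi,
\]
where $\bs\xi$ is independent of $F$, of $Y^{(0)}$, of the pilot and $N$, and of the other three blocks of $Y^{(1)}$. The corner $G$ is not used again.

\medskip\noindent{\bf Step 2: the output factor.} Let $h=T^{-1/2}\min(\theta,T)^{1/4}$. Estimate $\Sigma^{(2)}$ from $Z$, and round its distinct entries to a uniformly shifted grid of mesh $h\theta$, as in \citet{imp}. Since $h\sqrt T\to\infty$, the result equals the rounded true value with probability tending to one. Given the shift, we may thus treat $\Omega$ as nonrandom, with $\|\Omega-\Sigma^{-1}\|_2=O(h/\theta)$.

Let $B_i$ and $\Lambda$ solve \eqref{tau} with $\Omega^{-1}$ in place of $\Sigma$, and with its average diagonal block in place of $\Theta$. As $\|\Omega^{-1}-\Sigma\|_2=o(\theta)$, they satisfy Lemma \ref{kkt} up to $o(1)$ terms. Define
\[
\wh{\bb f}=(I+\nu\Omega)^{-1}\bb z,\qquad
\wt{\bb f}=\Big\{I-\frac1{2T}\Omega^{-1}(I_T\otimes\Lambda)\Big\}(I+\nu\Omega)^{-1/2}\bb z .
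\]
The second map is invertible. Let $P$ project on the row space of $\wt{\bb F}$, and put $\bb D=\wh{\bb F}P$. We need three facts.

First, $(I+\nu\Sigma^{-1})^{-1/2}\bb z$ has covariance $\Sigma$. Hence $\Sigma^{-1/2}\wt{\bb f}$ has covariance $I+\Delta_0$, where
\[
\Delta_0=-T^{-1}\Sigma^{1/2}(I_T\otimes\Lambda)\Sigma^{1/2}+O(h/\theta+ha+a^2)
\]
in operator norm, with $a=d/(T\theta)=O(T^{-1/2})$. Therefore
\begin{equation}\label{D0}
\|\Delta_0\|_2\to0,\qquad\|\Delta_0\|^2=\tr\{\Lambda\mathcal V(\Lambda)\}+o(1).
\end{equation}

Second, given $Z$, the vector $\bb f-\wh{\bb f}$ is Gaussian with covariance at most $\nu I$. Its mean has norm $O_p(hs/\theta)=o_p(1)$. Since $P$ has rank $\kappa$,
\begin{equation}\label{FP}
\E(\|\bb FP-\bb D\|\mid Z)\le\kappa\sqrt\nu+o_p(1).
\end{equation}

Third, with a remainder measured in operator norm,
\[
\wt{\bb f}-\wh{\bb f}=\Big\{\frac\nu2\Sigma^{-1}-\frac1{2T}\Sigma(I_T\otimes\Lambda)+o(1/\theta)\Big\}\bb z .
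\]
The entries of $(\wt{\bb F}-\wh{\bb F})\wt{\bb F}'$ are thus Gaussian quadratic forms with variance $O(T)$. Computing their means, and using $\wt{\bb F}-\bb D=(\wt{\bb F}-\wh{\bb F})P$, we get
\begin{equation}\label{gap}
\|\wt{\bb F}-\bb D\|=O_p(s/\theta),\qquad
(\wt{\bb F}-\bb D)\wt{\bb F}'=\frac T2\{\nu I-\mathcal V(\Lambda)+o_p(1)\}.
\end{equation}

\medskip\noindent{\bf Step 3: the output data.} Put
\[
\bb H=(1-\epsilon)^{1/2}N^{-1}\bb D,\qquad \bb H^*=(1-\epsilon)^{-1/2}N^{-1}(\wt{\bb F}-\epsilon\bb D),
\]
and let $M_i=(\bb H\bb H')_{(i)}$ and $M_i^*=(\bb H^*\bb H^{*\prime})_{(i)}$. Refresh the three remaining blocks of $Y^{(1)}$ with $P$. By \eqref{NJ}, \eqref{FP} and $\Gamma_i=o_p(1)$, their conditional means are within $o_p(1)$ of $\Gamma_1H_t$, $H_t\Gamma_2'$ and $\Gamma_1H_t\Gamma_2'$. We may assume equality.

Compute \eqref{ols} from these blocks with the regressors $H$. The errors have independent $N(0,M_i^{-1})$ rows. Let $\Delta_i=M_i^{*1/2}M_i^{-1}M_i^{*1/2}-I$, and let $\Delta_i^+$ be its positive part. Add Gaussian noise to $\wh\Gamma_i$ so that the row covariance becomes
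\begin{equation}\label{infl}
M_i^{*-1/2}(I+\Delta_i^+)M_i^{*-1/2}.
\end{equation}
Build an array $Y^*$ from the following four blocks.
\begin{itemize}
\item The corner is $H^*+\xi$.
\item The $(2,1)$ block is $\wh\Gamma_1H_t^*$ plus the residual from regressing fresh standard noise on $H^*$ as in \eqref{ols}.
\item The $(1,2)$ block is built in the same way from $H_t^*\wh\Gamma_2'$.
\item The $(2,2)$ block is the refreshed one plus $\wh\Gamma_1(H_t^*-H_t)\wh\Gamma_2'$.
\end{itemize}
Rotate $Y^*$ back to the original coordinates. Let $\bar Y$ be $Y^{(0)}$ refreshed with $P$. The output is $[\wt F]$ together with
\[
\wt Y=\sqrt\epsilon\,\bar Y+\sqrt{1-\epsilon}\,Y^* .
\]

\medskip\noindent{\bf Step 4: the error.} Let $\mathbb P$ be the law of this construction. Let $\mathbb P^*$ differ from it in two respects: $\wt{\bb f}$ has law $N(0,\Sigma)$, and \eqref{infl} is replaced by $M_i^{*-1}$. All other conditional laws are kept, including that of $(F,Y^{(0)},\text{pilot},N)$ given $Z$.

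Since $\bb H^*-\bb H=(1-\epsilon)^{-1/2}N^{-1}(\wt{\bb F}-\bb D)$, \eqref{gap} gives
\[
\Delta_i=(1-\epsilon)^{-1}\Theta_i^{-1/2}\{\nu I-\mathcal V(\Lambda)\}_{(i)}\Theta_i^{-1/2}+o_p(1/\theta).
\]
By Lemma \ref{kkt}, the leading term is at most $\Theta_i^{1/2}B_i\Theta_i^{1/2}/n_i+O(\epsilon/\theta)I$. By monotonicity of eigenvalues and \eqref{D0}, the sum $\|\Delta_0\|^2+\sum_in_i\|\Delta_i^+\|^2$ converges in probability to a constant $t^2\le\lim\tau^2+O(\epsilon)$.

If $\|\Delta\|_2\to0$ and $\|\Delta\|\to t$, the log density ratio of $N(0,I)$ to $N(0,I+\Delta)$ tends to $N(-t^2/4,t^2/2)$ under the latter law. This is Lyapunov's theorem after diagonalizing $\Delta$. Apply it to $\wt{\bb f}$, and then conditionally to the $\wh\Gamma_i$. It gives $\log(d\mathbb P^*/d\mathbb P)\Rightarrow N(-t^2/4,t^2/2)$ under $\mathbb P$. So the two laws are mutually contiguous, and their distance tends to $2\Phi(t/\sqrt8)-1$.

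It remains to examine the output under $\mathbb P^*$. Condition on $Z$, $F$, $Y^{(0)}$, the pilot and $N$. The first three blocks of $Y^*$ then follow \eqref{blocks} exactly, with factor $H^*$. Given these blocks too, the mean of the fourth differs from $\Gamma_1H_t^*\Gamma_2'$ by at most
\[
\|\bb H^*-\bb H\|\big(\|\wh\Gamma_1-\Gamma_1\|\,\|\wh\Gamma_2\|+\|\Gamma_1\|\,\|\wh\Gamma_2-\Gamma_2\|\big)=O_p(s/\theta)\,o_p(\sqrt d/s)=o_p(1).
\]
By \eqref{NJ}, we may therefore take $\bb Y^*$ to be $(1-\epsilon)^{-1/2}Q(\wt{\bb F}-\epsilon\bb D)$ plus standard noise that is independent of $(Z,\bar Y)$.

By Step 1, the noise of $Y^{(0)}$ is independent of $(F,Z)$. So, by \eqref{FP}, we may take $\bar{\bb Y}$ to be $\sqrt\epsilon\,Q\bb D$ plus independent standard noise, at cost $O(\sqrt\epsilon)+o(1)$. Then $\wt{\bb Y}$ is $Q\wt{\bb F}$ plus independent standard noise, with $\wt{\bb f}\sim N(0,\Sigma)$. This is the target law. The error is thus at most $2\Phi(\tau/\sqrt8)-1+O(\sqrt\epsilon)+o(1)$. \qed

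\subsection{Proof of Theorem \ref{T2}(i)}\label{up2}
\noindent{}We may assume $\sigma=O(1)$. Then $\alpha=\sqrt d/s$ is $O(T^{-1/2})$, and $d/s=O(1)$. Take the pilot from $Y^{(0)}$, and the estimates of Lemma \ref{basic}(c) from $Y^{(1)}$. Let $\check R$ and $\check C$ be the images of $\wh\Gamma_1$ and $\wh\Gamma_2$ under the map
\[
\Gamma\mapsto\binom I\Gamma(I+\Gamma'\Gamma)^{-1/2},
\]
and put $\check Q=\check C\otimes\check R$. Let $\check{\bb Z}=\check Q'\bb Y$, and compute $\Omega$ from it with $\nu=1$. Impute by drawing
\[
\wt{\bb f}\sim N(\wh V\check{\bb z},\wh V),\qquad\wh V=(I+\Omega)^{-1}.
\]

We compare conditional laws given $Y$ and the splitting noise. Only $[F]$ matters, so we may rotate $(R,F,C)$ so that $R$ and $C$ are the images of $\Gamma_1$ and $\Gamma_2$ under the same map. With $\bb Z=Q'\bb Y$ and $V=(I+\Sigma^{-1})^{-1}$, the true conditional law of $\bb f$ is $N(V\bb z,V)$.

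Since $\Gamma_i=o_p(1)$, we have $\check R-R=\binom0{x_1}+o_p(\alpha)$, and likewise for $C$. Hence
\[
\check{\bb Z}=\check Q'Q\bb Z+\check Q'(I-QQ')\bb E,\qquad \check Q'Q=I+o_p(\alpha).
\]
By Lemma \ref{basic}(a), the noise term is within $o_p(1)+O_p(\sqrt\epsilon)$ of the sequence
\[
w_t=x_1'E^{(1)}_{21,t}+E^{(1)}_{12,t}x_2,
\]
where $E^{(1)}$ is the noise of $Y^{(1)}$. The constants in $O_p(\sqrt\epsilon)$ do not depend on $\epsilon$.

Decompose $w=w^\parallel+w^\perp$ along the row space of $\bb F^\dagger$ and its complement. The noise in the complement is independent of $x_1$ and $x_2$. So
\[
\|w^\perp\|^2=T(r\|x_1\|^2+k\|x_2\|^2)+o_p(1)=\sigma^2/(1-\epsilon)+o_p(1).
\]
Let $e_l$ and $a_l$, for $l\le\kappa$, be the coefficients of $E^{(1)}_{21}$ and $F^\dagger$ in an orthonormal basis of the row space. Then $x_1=\sum_le_la_l'M_1^{-1}$ and $e_j'e_l=n_1\delta_{jl}I+O_p(\sqrt d)$. Thus $x_1'e_l=\Psi_1a_l+o_p(1)$, where $\Psi_i=n_iM_i^{-1}=O_p(d/s^2)$. The same calculation applies to $x_2$. Therefore $w^\parallel$ is within $o_p(1)$ of $(\Psi_1F_t^\dagger+F_t^\dagger\Psi_2)_t$.

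We have $s\Psi_i=O_p(1)$ and $\|\bb F^\dagger-\sqrt{1-\epsilon}\,\bb Z\|=o_p(s)$. Hence $w^\parallel$ can be absorbed into a change of basis:
\[
\check{\bb z}=\mathcal U\bb z+\bb w^\perp+o_p(1)+O_p(\sqrt\epsilon),\qquad
\mathcal U=I_T\otimes(\check C'C+\Psi_2)\otimes(\check R'R+\Psi_1).
\]
Here $\|\mathcal U-I\|_2=o_p(T^{-1/2})$. So $\|\check{\bb z}-\bb z\|=O_p(s/\sqrt T)$, and Lemma \ref{basic}(d) gives $\|\wh V-V\|_2=O_p(\theta^{-1}T^{-1/2})$.

The path $\mathcal U\bb f$ lies in $[F]$ and has conditional law $N(\mathcal UV\bb z,\mathcal UV\mathcal U')$. Its covariance is within $o_p(1)$ of $\wh V$ in Frobenius norm. Since $\|V-I\|_2=O(1/\theta)$, we also have
\[
\|(\wh V\mathcal U-\mathcal UV)\bb z\|=O_p(s\theta^{-1}T^{-1/2})=o_p(1).
\]
The two means are therefore at distance $\sigma+o_p(1)+O_p(\sqrt\epsilon)$. As $\|\wh V-I\|_2=o_p(1)$, \eqref{shift} completes the proof. \qed

\subsection{The scores of the two experiments}
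\noindent{}For the lower bounds we may reduce $n_1$ and $n_2$. Indeed, setting rows of $R$ or $C$ to zero makes the corresponding data pure noise, which acts only as auxiliary randomness. If $\tau\to\infty$, reduce $d$ to $\lfloor M\theta^2\rfloor$ and let $M\to\infty$ at the end. If $\sigma\to\infty$, use $\lfloor M\theta\rfloor$. If the limit is zero there is nothing to prove. So we may assume $d\asymp\theta^2$ for Theorem \ref{T1}(ii), and $d\asymp\theta$ for Theorem \ref{T2}(ii). In both cases $s=O(T)$.

Take $R=\binom I{\Gamma_1}$ and $C=\binom I{\Gamma_2}$, so that \eqref{blocks} holds with $F^\circ=F$. Give $\gamma=(\Gamma_1,\Gamma_2)$ independent $N(0,v)$ entries, where $v=\omega/s^2$ and $\omega$ is fixed. Then
\[
\|\gamma\|=O_p(\sqrt d/s),\qquad T\|\gamma\|=o_p(\sqrt{dT}).
\]
It suffices to bound the prior average of the error and then let $\omega\to\infty$, because the prior concentrates on $\|\gamma\|\le\theta^{-1/4}$.

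Let $S_K$ and $S_L$ be the gradients in $\gamma$ of the log joint densities of $(\gamma,Y,F)$ and $(\gamma,Y)$. Thus $S_L=\E(S_K\mid Y,\gamma)$. The first component of $S_K$ is
\[
S_{K,1}=\sum_t\bar E_tF_t'-\Gamma_1/v,\qquad\bar E_t=E_{21,t}+E_{22,t}\Gamma_2,
\]
and the second is symmetric. Put $\Theta_i^\omega=\Theta_i+\theta I/\omega$, and define
\[
\mathcal I_0(a_1,a_2)=(Ta_1\Theta_1^\omega,\ Ta_2\Theta_2^\omega),\qquad
u=\Big(\sum_tE_{21,t}\eta_t',\ \sum_tE_{12,t}'\eta_t\Big).
\]
Given $\eta$, the rows of $u_i$ are independent Gaussian vectors. Hence
\begin{equation}\label{uu}
u_i'u_i=n_iT\,(I_\kappa)_{(i)}+o_p(dT).
\end{equation}

\begin{lemma}\label{score}
(a) $S_L-S_K=u+o_p(\sqrt{dT})$.

(b) Let $a$ be any function of $Y$ and independent randomness with $\langle a,\mathcal I_0a\rangle=1$. Then $\langle S_L,a\rangle\Rightarrow N(0,1)$. The same holds for $S_K$, and in that case $a$ may also depend on $F$.
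\end{lemma}
\begin{proof}
Given $(Y,\gamma)$, the path $\bb f$ is Gaussian with some mean $\bar{\bb f}$ and covariance
\[
V_\gamma=(\Sigma^{-1}+I_T\otimes C'C\otimes R'R)^{-1}\preceq I,\qquad\|V_\gamma-I\|_2=o_p(1).
\]
Given $\gamma$, the error $\zeta=\bar F-F$ is independent of $\bar F$. In vector form it is $V_\gamma\{\vect(Q'\bb E)-\Sigma^{-1}\bb f\}$.

(a) Taking the conditional expectation of $S_{K,1}$ gives
\[
S_{L,1}-S_{K,1}=\sum_t\bar E_t\zeta_t'-\Gamma_1\Big\{\sum_t\zeta_tC'C\bar F_t'+\E\Big(\sum_t\zeta_tC'C\zeta_t'\,\Big|\,\gamma\Big)\Big\}.
\]
The term in braces is $O_p(s+T)=O_p(T)$. Given $\gamma$, the array $\zeta-\eta$ is centered Gaussian with covariance of operator norm $o_p(1)$. So each entry of $\sum_t\bar E_t(\zeta_t-\eta_t)'$ has conditional variance $o_p(T)$, uniformly over the entries. The conditional mean of this matrix has norm $O_p(T\|\gamma\|)$, because $\bar E$ enters $\zeta$ only through $\Gamma_1'\bar E_t$. Finally, $\sum_tE_{22,t}\Gamma_2\eta_t'=O_p(\|\gamma\|\sqrt{dT})$. The second component is treated in the same way.

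(b) We first show, for both scores, that
\begin{equation}\label{hess}
\E\|\nabla_\gamma S+\mathcal I_0\|_2=o(s^2).
\end{equation}
For $S_K$ there are three contributions. The fluctuation of $\bb F\bb F'$ is of order $s^2/\sqrt T$. The terms quadratic in $\gamma$ are of order $d$. The matrices $\sum_tF_{t,ij}E_{22,t}$ have operator norm of order $s\sqrt d$. All three are $o(s^2)$.

For $S_L$, differentiation under the integral gives
\[
\nabla S_L=\E(\nabla S_K\mid Y,\gamma)+\Cov(S_K\mid Y,\gamma).
\]
For a unit direction $(a_1,a_2)$, put $\dot R=\binom0{a_1}$ and $\dot C=\binom0{a_2}$. With $Y$ fixed, the gradient of $\langle S_K,a\rangle$ in $F_t$ is
\[
\dot R'E_tC+R'E_t\dot C-\Gamma_1'a_1F_tC'C-R'RF_ta_2'\Gamma_2 .
\]
Sum its squared norm over $t$ and take the supremum over directions. The result has expectation $O(T+d)$. The Gaussian Poincar\'e inequality and $V_\gamma\preceq I$ now give $\E\|\Cov(S_K\mid Y,\gamma)\|_2=O(T)$. This proves \eqref{hess}.

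Let $\chi=\langle S,a\rangle$, and let $g$ be bounded with a bounded continuous derivative. Integrate by parts in $\gamma$ with the data fixed; the posterior has Gaussian tails. This gives
\[
\E\{\chi g(\chi)\}=-\E\{\langle a,(\nabla S)a\rangle g'(\chi)\}=\E g'(\chi)+o(1)\|g'\|_\infty .
\]
Stein's characterization of the normal law gives the claim.
\end{proof}

For a sequence $H$, put $b(H)=(\sum_tY_{21,t}H_t',\ \sum_tY_{12,t}'H_t)$. Let $\check{\bb F}=\bb GP_F$, where $P_F$ projects on the row space of $\bb F$. This is a function of $(Y,[F])$. Since $\check{\bb F}-\bb F=\bs\eta P_F=O_p(1)$ and $\bb F\bs\eta'=O_p(s)$,
\begin{equation}\label{bb}
b(\check F)=b(F)+O_p(\sqrt d),\qquad b(G)=b(F)+u+O_p(\sqrt d).
\end{equation}

\subsection{Proof of Theorem \ref{T2}(ii)}
\noindent{}Let $a$ be the positive multiple of $\mathcal I_0^{-1}\{b(G)-b(\check F)\}$ with $\langle a,\mathcal I_0a\rangle=1$. If the difference vanishes, take any fixed vector with this normalization. Consider $\chi=\langle S_L,a\rangle$, which is a function of $(\gamma,Y,[F])$.

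When $[F]$ is replaced by an imputation, $a$ is a function of $Y$ and independent randomness. So $\chi\Rightarrow N(0,1)$ by Lemma \ref{score}(b). For the true factors, Lemma \ref{score}(a) and \eqref{bb} give
\[
\chi=\langle S_K,a\rangle+\langle u,\mathcal I_0^{-1}u\rangle^{1/2}+o_p(1).
\]
By \eqref{uu} and Lemma \ref{score}(b), this tends to $N(\sigma_\omega,1)$. Here $\sigma_\omega$ is the limit of $\sigma$ computed with $\Theta_i^\omega$ in place of $\Theta_i$. The two probabilities of $\{\chi>\sigma_\omega/2\}$ therefore differ by $2\Phi(\sigma_\omega/2)-1+o(1)$. Let $\omega\to\infty$. \qed

\subsection{Proof of Theorem \ref{T1}(ii)}
\noindent{}Let $B_i$ be the maximizer in \eqref{tau}, and define the seminorm
\[
\|a\|_*^2=\sum_i\frac T{n_i}\tr(\Theta_i^\omega B_i\Theta_i^\omega a_i'a_i).
\]
By Lemma \ref{kkt}, $\|a\|_*=O(\sqrt T)\|a\|$. We show that latent factors increase the loss $\|\wh\gamma-\gamma\|_*^2$ by $\tau^2$, and then find the size of its random fluctuations.

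\medskip\noindent{\bf Step 1: the increase.} For a sequence $H$, define the symmetric operators
\begin{align*}
\mathcal D(H)a&=\big(a_1\{(\bb H\bb H')_{(1)}+I/v\},\ a_2\{(\bb H\bb H')_{(2)}+I/v\}\big),\\
\mathcal N(H)a&=\Big(\sum_tY_{22,t}a_2H_t',\ \sum_tY_{22,t}'a_1H_t\Big).
\end{align*}
Write $\mathcal D=\mathcal D(F)$, $\mathcal N=\mathcal N(F)$ and $\mathcal I=\mathcal D(G)-\mathcal N(G)$. Note that $\mathcal I$ is a function of $Y$. The operator norm bound for Gaussian matrices gives
\begin{equation}\label{ops}
\|\mathcal N\|_2=O_p(s\sqrt d),\qquad\|\mathcal I-\mathcal D+\mathcal N\|_2=O_p(T),\qquad\|\mathcal I-\mathcal I_0\|_2=o_p(s^2).
\end{equation}
The score $S_K$ equals $b(F)-(\mathcal D-\mathcal N)\gamma$ plus a term cubic in $\gamma$, of norm $O_p(s^2\|\gamma\|^3)=o_p(\sqrt{dT})$. Put
\[
\wh\gamma_K=\mathcal I^{-1}b(\check F),\qquad\wh\gamma_L=\mathcal I^{-1}b(G).
\]
By \eqref{bb}, \eqref{ops} and Lemma \ref{score}(a),
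\[
\wh\gamma_j-\gamma=\mathcal I^{-1}\{S_j+o_p(\sqrt{dT})\},\qquad j=K,L.
\]
The remainder contributes $o_p(T\sqrt d/s^2)=o_p(1)$ in the seminorm. For any statistic $a$ of experiment $j$, Lemma \ref{score}(b) gives $\langle a,\mathcal I^{-1}S_j\rangle_*=O_p(\sqrt T/s)\|a\|_*$. Hence
\begin{equation}\label{orth}
\langle a,\wh\gamma_j-\gamma\rangle_*=o_p(1)\|a\|_* .
\end{equation}

Let $\ell=\|\wh\gamma_K-\gamma\|_*^2$. By \eqref{uu} and \eqref{bb},
\[
\|\wh\gamma_L-\wh\gamma_K\|_*^2=\|\mathcal I_0^{-1}u\|_*^2+o_p(1)=r\tr B_1+k\tr B_2+o_p(1)=\tau^2+o_p(1).
\]
Let $\wh\gamma$ be any randomized estimator based on $Y$. Apply \eqref{orth} with $j=L$ and $a=\wh\gamma-\wh\gamma_L$, and then with $j=K$ and $a=\wh\gamma_L-\wh\gamma_K$. This gives
\begin{equation}\label{worse}
\|\wh\gamma-\gamma\|_*^2\ge\|\wh\gamma_L-\gamma\|_*^2-o_p(1)=\ell+\tau^2-o_p(1).
\end{equation}

\medskip\noindent{\bf Step 2: the fluctuations.} Let $\gamma^0=(\Gamma_1^0,\Gamma_2^0)=\mathcal D^{-1}b(F)$ and $x=\gamma^0-\gamma$. Put $\mathcal D_i=(\bb F\bb F')_{(i)}+I/v$. Given $F$, the rows of $x_1$ and $x_2$ are independent, with laws $N(0,\mathcal D_1^{-1})$ and $N(0,\mathcal D_2^{-1})$.

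Expanding $\mathcal I^{-1}$ by \eqref{ops} shows that $\wh\gamma_K$ is within $o_p(1)$ of $\gamma^0+\mathcal D^{-1}\mathcal N\gamma^0$ in the seminorm. By \eqref{orth},
\[
\ell=\|x+c+\bar c\|_*^2+o_p(1),
\]
where $c$ and $\bar c$ come from the noise and from the mean of $Y_{22}$:
\[
c_1=\sum_tE_{22,t}\Gamma_2^0F_t'\,\mathcal D_1^{-1},\qquad
\bar c_1=\Gamma_1\sum_tF_t\Gamma_2'\Gamma_2^0F_t'\,\mathcal D_1^{-1}.
\]
The second components are symmetric.

Each of the fixed-size matrices $x_i'\Gamma_i$, $\Gamma_i'\Gamma_i^0$ and $\Gamma_i^{0\prime}\Gamma_i^0$ equals a deterministic matrix of order $d/s^2$ plus $o_p(d/s^2)$. Also $\bb F\bb F'=T\Theta+o_p(s^2)$, and $Td^2/s^4=O(1)$. It follows that $\langle x,\bar c\rangle_*$ is deterministic up to $o_p(1)$, and that $\|\bar c\|_*=o_p(1)$.

Given all variables except $E_{22}$, the rows of $c_1$ are independent centered Gaussian vectors with covariance
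\[
\mathcal D_1^{-1}\sum_tF_t\Gamma_2^{0\prime}\Gamma_2^0F_t'\,\mathcal D_1^{-1}=O_p(d/s^4),
\]
and likewise for $c_2$. Hence $\langle x,c\rangle_*=O_p(Td/s^3)=o_p(1)$, and $\|c\|_*^2$ is bounded and deterministic up to $o_p(1)$. So $\ell$ differs from $\|x\|_*^2$ by a deterministic number plus $o_p(1)$.

Given $F$, the variable $\|x\|_*^2$ is a Gaussian quadratic form with eigenvalues $O_p(1/\theta)$. Its variance is $2\sum_i\tr\{(B_i\Theta_i^\omega)^2\}/n_i+o_p(1)$. Its conditional mean is
\[
\sum_iT\tr(\Theta_i^\omega B_i\Theta_i^\omega\mathcal D_i^{-1})=\sum_i\tr(B_i\Theta_i^\omega)-\tr\{\Lambda(\bb F\bb F'/T-\Theta)\}+O_p(\theta/T).
\]
The middle term is a centered Gaussian quadratic form with eigenvalues $O(\theta/T)=o(1)$ and variance $2\tr\{\Lambda\mathcal V(\Lambda)\}$. Apply Lyapunov's theorem, first conditionally on $F$ and then to this term. For some deterministic $\mu$ we obtain
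\begin{equation}\label{clt}
\ell-\mu\Rightarrow N(0,2\tau_\omega^2),\qquad\tau_\omega^2=\{1+O(1/\omega)\}\lim\mathcal Q(B)=\{1+O(1/\omega)\}\lim\tau^2 .
\end{equation}

\medskip\noindent{\bf Step 3: the test.} The event $\{\|\wh\gamma_K-\gamma\|_*^2\le\mu+\tau^2/2\}$ is determined by $(\gamma,Y,[F])$. Put $z=\lim\tau^2/(\sqrt8\,\tau_\omega)$. By \eqref{clt}, the probability of the event tends to $\Phi(z)$.

When $\wh\gamma_K$ is computed from a reconstruction, it is a randomized estimator based on $Y$. By \eqref{worse} and \eqref{clt}, the event then has probability at most $\Phi(-z)+o(1)$. The average error is therefore at least $2\Phi(z)-1-o(1)$. As $\omega\to\infty$, $z$ tends to $\lim\tau/\sqrt8$. \qed

\end{document}
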